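# Convergence of Markovian Score Climbing: Unbounded Weights and Unconstrained Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markovian score climbing fits a Gaussian to a target density by running an independence sampler whose proposal is the current fit. Existing guarantees require bounded importance weights or assume that the iterates are stable, and the first condition already fails for Bayesian logistic regression. We remove both conditions for the moment-matching form of the algorithm. With stepsizes of order $1/n$, the iterates converge almost surely, from every initialization, to the minimizer of the inclusive Kullback–Leibler divergence. This holds in every dimension, for mean-field and full-rank Gaussians, under a moment and local regularity condition on the target. If the weights at the optimum have tail index $\xi$, the error is at most $n^{-\min(1/2,\,1-\xi)+o(1)}$, and this exponent is exact for $\xi\ge1/2$. We also prove an impossibility result: with stepsizes of order $n^{-z}$ and $z<\xi$, convergence to the minimizer has probability zero. The proofs combine a volume-preservation property of the recursion with a bootstrapping argument based on outlier removal.

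## 1 Introduction

A basic task in variational inference is to approximate a density $\pi$ on $\mathbb R^d$, known up to a constant, by the Gaussian $q$ that minimizes the inclusive divergence $\mathrm{KL}(\pi\|q)$. Let $\varphi$ collect the first- and second-order statistics, and let $q_H$ be the Gaussian under which $\varphi$ has mean $H$. The minimizer is then $H_*=\pi(\varphi)$, which cannot be computed without samples from $\pi$. Markovian score climbing (MSC) [16] obtains these samples from a $\pi$-invariant Markov kernel $P_H$ that uses $q_H$ as its proposal. With natural-gradient steps in the mean parameter, the algorithm reads
$$X_{n+1}\sim P_{H_n}(X_n,\cdot),\qquad H_{n+1}=H_n+\gamma_n\big(\varphi(X_{n+1})-H_n\big),\tag{1}$$
where $\gamma_n=\alpha/(n+h)^z$ and $z\in(0,1]$.

Two kernels are in common use: conditional importance sampling (CIS) [16] and independent Metropolis–Hastings (IMH) [14, 19]. With IMH, recursion (1) is also the classical moment-matching adaptive independence sampler [2], without its usual safeguards.

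The behavior of both kernels is governed by the importance weight $w_H=\pi/q_H$. They are geometrically ergodic only if $w_H$ is essentially bounded [1, 15]. Existing analyses therefore assume bounded weights, enforce them with a heavy-tailed defensive component, or assume stability and mixing outright. For Gaussian proposals, bounded weights are restrictive. In logistic regression with a Gaussian prior, the posterior inherits the tails of the prior, so the weights are unbounded *at the optimum* as soon as a fitted variance is smaller than the prior variance.

This paper answers whether (1) converges without these safeguards. Let $\xi\in[0,1]$ be the tail index of the weights at the optimum, defined in (3). Our contributions are as follows; see also Table 1.

- *Global Convergence.* For $z=1$, we prove that $H_n\to H_*$ almost surely (a.s.) and that the samples obey a strong law of large numbers. There is no defensive mixture, projection, or covariance floor, and the target may be multimodal or heavier-tailed than every Gaussian. To our knowledge, this is the first guarantee of this kind for MSC or for the moment-matching independence sampler.
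- *The Convergence Rate.* We determine the exact a.s. exponent of the error when $\xi\ge 1/2$, and obtain the bound $n^{-1/2+o(1)}$ otherwise.
- *An Impossibility Result.* The Robbins–Monro conditions $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$ do not suffice. Every exponent $z<1$ fails on some one-dimensional logistic regression posterior.

| | $\xi<1/2$ | $1/2\le\xi<1$ | $\xi=1$ |
|---|---|---|---|
| $z=1$, $\alpha\ge 1/2$ | error $\le n^{-1/2+o(1)}$ | exact exponent $\xi-1$ | converges, with no polynomial rate |
| $z<1$ | fails if $z<\xi$ | fails if $z<\xi$ | always fails |

*Table 1: Almost sure behavior of $\|H_n-H_*\|$. "Fails" means that $H_n\to H_*$ has probability zero.*

### 1.1 Challenges & Our Techniques

The fit determines which states the sampler can reach, and those states determine the next fit. The covariance could collapse around a small part of the target, or the chain could drift into the tails. Even near $H_*$, the chain can stay at one state for $n^{1-o(1)}$ steps. No uniform mixing bound is available to break this circle, so we improve a weak bound in stages.

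*Step 1: A Time-Varying Bound.* After rescaling, the update of $H_n$ is a translation. The joint dynamics therefore preserve the product of $\pi$ and Lebesgue measure. For $z=1$ the rescaling is polynomial, and we obtain $|X_n|\le n^{o(1)}$ without a drift condition.

*Step 2: Local Equilibrium.* Given Step 1, the chain equilibrates quickly inside an ellipsoid of squared Mahalanobis radius proportional to $\log n$, however degenerate this ellipsoid is.

*Step 3: Ruling Out Collapse.* We remove the outliers from one such ellipsoid and keep a core. Visits to the core keep the covariance large enough for later ellipsoids to contain it, which in turn guarantees further visits.

*Step 4: Controlling Large Weights.* An update can only lower the weight of the current state. That weight is thus a Lyapunov function, and it shows that the time spent at large weights is negligible.

### 1.2 Related Literature

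*Score Climbing.* Naesseth et al. [16] prove convergence under regularity conditions on the kernels, assuming that the iterates stay bounded. Kim et al. [14] give non-asymptotic rates under weights that are bounded uniformly over the variational family.

*Adaptive Independence Samplers.* The results of [2, 11, 12] use a defensive component or a Doeblin condition. For a fixed proposal with unbounded weights, polynomial convergence rates are known [9, 13].

*Stability of Adaptive Algorithms.* General results use expanding projections [3], simultaneous drift conditions [4], or assumed bounds in probability [8]. For the random-walk adaptive Metropolis algorithm, Vihola [23] rules out collapse in dimension one, and in higher dimensions when a fixed proposal component is added.

*Techniques.* Polynomially growing bounds are used as an intermediate step in [21]. Chen et al. [7] improve such a bound in finitely many rounds for contractive stochastic approximation with multiplicative noise, where they also separate $z=1$ from $z<1$. Product invariant measures occur for self-repelling diffusions [5]. The outlier-removal procedure is that of [6, 10]. The construction of Poisson solutions follows [18], and the martingale decomposition follows [2].

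Section 2 states the results, Sections 3–5 prove them, and Section 6 gives applications. Two technical lemmas are proved in the appendix.

## 2 Main Results

Partition the coordinates into groups $I_1,\dots,I_{d_0}$, and consider the nondegenerate Gaussians under which the groups are independent. The choices $d_0=1$ and $d_0=d$ give the full-rank and mean-field families. Let $\varphi(x)$ be the block-diagonal matrix of size $d'=d+d_0$ with blocks $(1,x_{I_i})(1,x_{I_i})^\top$. A Gaussian with mean $M$ and covariance $S$ corresponds to $H=\mathbb E\varphi\succ0$. We have $\det H=\det S$, and for a constant $c_0$,
$$\rho_H(x):=\operatorname{tr}\big(H^{-1}\varphi(x)\big)=d_0+(x-M)^\top S^{-1}(x-M),\qquad q_H=\frac{c_0\,e^{-\rho_H/2}}{\sqrt{\det H}}.\tag{2}$$

The kernel $P_H$ is either of the following.

- *IMH.* Draw $Y_1\sim q_H$ and move from $x$ to $Y_1$ with probability $\min\{1,w_H(Y_1)/w_H(x)\}$. In this case we set $K=1$.
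- *CIS.* Draw $Y_1,\dots,Y_K$ independently from $q_H$, with $K\ge1$ fixed. Select one of $x,Y_1,\dots,Y_K$ with probability proportional to $w_H$.

The initial point $X_0$ and the initial Gaussian are arbitrary and deterministic. We take $\alpha,h>0$ with $\gamma_0<1$. We write $q_n,w_n,\rho_n,P_n$ for the objects associated with $H_n$, and $q_*,w_*,\rho_*$ for those associated with $H_*$. The history up to time $n$ is $\mathcal F_n$.

**Assumption 2.1.** The density $\pi$ is positive. There is a convex function $U:\mathbb R^d\to[1,\infty)$ with $U(x)\ge|x|$ such that $\log\pi$ is $U(x)$-Lipschitz on the unit ball around each $x$, and $\pi(U^s)<\infty$ for all $s>0$.

For example, the assumption holds with $U(x)=C(1+|x|)^s$ if $\nabla\log\pi$ grows polynomially and $\pi$ has all moments. It does not compare the tails of $\pi$ with those of a Gaussian.

### 2.1 Global Convergence

**Theorem 2.1.** *Suppose that Assumption 2.1 holds and $z=1$. Then $H_n\to H_*$ a.s. Moreover, for each measurable $f$ with $|f|\le CU^s$ for some $C,s>0$,*
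$$\frac1n\sum_{k=1}^nf(X_k)\to\pi(f)\quad\text{a.s.}$$

The first conclusion validates (1) as a variational method, and the second validates it as a sampler.

### 2.2 The Convergence Rate

The rate depends on the tail index
$$\xi=\inf\{1/p:\ p\ge1,\ q_*(w_*^p)<\infty\}.\tag{3}$$
For Pareto-type weights, this is the quantity estimated by the $\hat k$ diagnostic of [22]. Bounded weights have $\xi=0$.

**Theorem 2.2.** *Suppose that Assumption 2.1 holds and $z=1$. Let $\theta>\max\{1/2,\xi\}$, and let $f$ be measurable with polynomial growth. Then a.s.*
$$\frac1n\sum_{k=1}^nf(X_k)-\pi(f)=O(n^{\theta-1}).$$
*If $\alpha\ge1/2$, then also $\|H_n-H_*\|=O(n^{\theta-1})$ a.s.*

Only the weights at the optimum enter this bound. Earlier proposals may have much heavier weights.

### 2.3 An Impossibility Result on the Stepsizes

**Theorem 2.3.** *Let $\pi$ be a positive density with finite second moments and $\xi>0$.*

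1. *If $z<\xi$, then $\mathbb P(H_n\to H_*)=0$.*
2. *If $z\ge\xi$, then $\limsup_n n^{z-\theta}\|H_n-H_*\|=\infty$ a.s. for every $\theta<\xi$.*

Together, Theorems 2.2 and 2.3 identify the exponent.

**Corollary 2.4.** *If Assumption 2.1 holds, $z=1$, $\alpha\ge1/2$, and $\xi\ge1/2$, then*
$$\limsup_{n\to\infty}\frac{\log\|H_n-H_*\|}{\log n}=\xi-1\quad\text{a.s.}$$

## 3 Proof of Theorem 2.1

We first collect the tools used in all three proofs, and then carry out the four steps of Section 1.1. The constants $c,C>0$ may change from line to line. In a.s. statements, constants and the meaning of "large" may depend on the sample path.

### 3.1 Properties of the Kernels

Both kernels have the form
$$P_H(x,dy)=\kappa_H(x,y)\pi(y)\,dy+(1-r_H(x))\delta_x(dy),$$
where $r_H(x)$ is the probability of moving. Omitting the subscript $H$, we have $\kappa(x,y)=1/\max\{w(x),w(y)\}$ for IMH, and
$$\kappa(x,y)=K\,\mathbb E\Big[\Big(w(x)+w(y)+\sum_{i<K}w(Y_i)\Big)^{-1}\Big]$$
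for CIS. Since $\kappa$ is symmetric, $\pi$ is invariant. For every $W>0$, restricting the expectation to $\{w(Y_i)\le W\text{ for all }i<K\}$ gives the lower bound in
$$\frac{q(w\le W)^{K-1}}{2\max\{w(x),w(y),W\}}\le\kappa(x,y)\le\frac K{\max\{w(x),w(y)\}}.\tag{4}$$
Since $q(w)=1$, we have $q(w\le2)\ge1/2$. Consequently,
$$\kappa(x,y)\ge\frac{2^{-K}}{\max\{w(x),w(y),2\}},\qquad \kappa(x,y)\pi(y)\le Kq(y),\qquad r(x)\le \frac K{w(x)}.\tag{5}$$

The next lemma holds for every $z$.

**Lemma 3.1.** *We have $w_{n+1}(X_{n+1})\le w_n(X_{n+1})$ for all $n$. Moreover, a.s., $\rho_n(X_n)$ and $\rho_n(X_{n+1})$ are at most $5\log n$ for all large $n$.*

*Proof.* Consider one group of coordinates. Let $\rho\ge1$ be its contribution to $\rho_n(X_{n+1})$, and set $u=1-\gamma_n+\gamma_n\rho\in[1,\rho]$. By the rank-one update formulas, the update replaces $\rho$ by $\rho/u$ and multiplies the group's determinant by $(1-\gamma_n)^{|I_i|}u\le u$. The group's log-density at $X_{n+1}$ therefore increases by at least
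$$\tfrac12(\rho-\rho/u-\log u)\ge\tfrac12(u-1-\log u)\ge0.$$
This proves the first claim, and also $\rho_{n+1}(X_{n+1})\le\rho_n(X_{n+1})$.

By induction, $\rho_n(X_{n+1})$ is at most the largest of $\rho_0(X_0)$ and the values $\rho_k(Y)$ of the proposals $Y$ drawn at times $k\le n$. Each of these values has the law of $d_0+\chi_d^2$, so the Borel–Cantelli lemma finishes the proof. ∎

Write $H\approx_vH'$ if $e^{-v}H\preceq H'\preceq e^vH$. Let $\psi_i^H$ be the probability of selecting $Y_i$ given $x,Y_1,\dots,Y_K$. For both kernels, $\psi_i^H\le\min\{1,w_H(Y_i)/w_H(x)\}$.

**Lemma 3.2.** *If $H\approx_vH'$ with $v\le1$, then $|\log q_{H'}-\log q_H|\le Cv\rho_H$, and*
$$|P_{H'}g(x)-P_Hg(x)|\le Cv\sum_{H''\in\{H,H'\}}\mathbb E_{H''}\Big[\Lambda\sum_i\psi_i^{H''}|g(Y_i)-g(x)|\Big].\tag{6}$$
*Here $\Lambda=\rho_H(x)+\sum_j\rho_H(Y_j)$, the proposals have law $q_{H''}$, and $C$ depends only on $d$ and $K$. In particular, the left side of (6) is at most $Cv\rho_H(x)\|g\|_\infty$.*

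*Proof.* The first claim follows from (2). Next,
$$P_Hg(x)-g(x)=\sum_i\int F_i^H\,(g(y_i)-g(x))\,dy,\qquad F_i^H=\psi_i^H\prod_jq_H(y_j).$$
The first claim gives $|\log F_i^{H'}-\log F_i^H|\le Cv\Lambda$. Hence $|F_i^{H'}-F_i^H|\le Cv\Lambda(F_i^{H'}+F_i^H)$, which proves (6). Finally, $\mathbb E_{H''}\rho_H(Y_j)\le ed'$ and $\rho_H\ge1$. ∎

**Lemma 3.3.** *Let $P$ leave $\pi$ invariant. Suppose that $P(x,\cdot)\ge\beta\zeta$ for $x\in D$, where $\beta>0$ and $\zeta=\pi(\cdot\mid D)$. Set $Q=P-\beta\mathbf 1_D\otimes\zeta$ and $\mathcal G=\sum_{j\ge0}Q^j$. Then $\mathcal G\mathbf 1_D\le1/\beta$. If $f$ is bounded, $\pi(f)=0$, and $\mathcal G|f|$ is finite everywhere, then $g=\mathcal Gf$ solves $g-Pg=f$.*

*Proof.* The first claim follows by telescoping $\beta\mathbf 1_D=1-Q1$. Iterating $\pi=\pi Q+\beta\pi(D)\zeta$ gives
$$\pi=\beta\pi(D)\sum_{j<k}\zeta Q^j+\pi Q^k.$$
Thus $\zeta(\mathcal G|f|)<\infty$. Since $Q^k|f|\to0$ pointwise and boundedly, we also get $\beta\pi(D)\zeta(g)=\pi(f)=0$. Therefore $Pg=Qg=g-f$. ∎

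If $g-P_tg=f$, we will use the decomposition
$$\begin{aligned}\sum_{k=t+1}^{t+m}f(X_k)={}&\sum_{k=t}^{t+m-1}\big[g(X_{k+1})-P_kg(X_k)\big]+\sum_{k=t}^{t+m-1}(P_k-P_t)g(X_k)\\&+P_tg(X_t)-P_tg(X_{t+m}).\end{aligned}\tag{7}$$
We call its parts the martingale, adaptation, and boundary terms.

### 3.2 A Time-Varying Bound

For the rest of Section 3, let $z=1$. Define $a_n=\prod_{j<n}(1-\gamma_j)^{-1}$, so that $a_n/n^\alpha$ has a positive limit. The matrices $A_n=a_nH_n$ satisfy
$$A_n=A_{n-1}+b_n\varphi(X_n),\qquad b_n=a_n\gamma_{n-1}=a_n-a_{n-1}.\tag{8}$$

**Proposition 3.4.** *Almost surely, $U(X_n)=O(n^\epsilon)$ for every $\epsilon>0$.*

*Proof.* The corner entries of the blocks of $A_n$ equal $a_n$. Through its remaining free entries, we identify $A_n$ with a point of $\mathbb R^{d_*}$.

*The chain moves infinitely often.* Suppose that it stays at $x$ from time $n$ on. Then the mean of $q_k$ tends to $x$, its covariance tends to zero, and $\rho_k(x)\le\rho_n(x)$. With probability tending to one, a proposal $Y$ lies within distance one of $x$, in which case
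$$w_k(Y)/w_k(x)\ge e^{-U(x)-\rho_n(x)/2}.$$
The probability of moving is thus bounded away from zero, so staying forever has probability zero.

*The law becomes absolutely continuous.* Fix $n$ and the set of times up to $n$ at which the chain moves, and suppose that there are $l>d_*$ of them. On this event, the new states $y_1,\dots,y_l$ have a joint Lebesgue density. Moreover, $X_n=y_l$ and $A_n=\text{const}+\sum_i\bar b_i\varphi(y_i)$ with deterministic $\bar b_i>0$.

The free entries of $\varphi$ are distinct nonconstant monomials. Hence the vectors $\partial_j\varphi(y)$, over all $j$ and $y$, span $\mathbb R^{d_*}$. It follows that some maximal minor of the Jacobian of $(y_1,\dots,y_l)\mapsto(X_n,A_n)$ is a nonzero polynomial. This map has full rank almost everywhere, so $(X_n,A_n)$ has a density with respect to $\pi\otimes\mathrm{Leb}$ on the event in question.

By restricting to the sets where these densities are bounded, we cover almost all of the probability space by countably many events $\Omega_0$ of the following kind: $\Omega_0\in\mathcal F_{n_0}$ for some $n_0$, and
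$$\mathbb P\big(\Omega_0,\ (X_n,A_n)\in\cdot\,\big)\le C\,\pi\otimes\mathrm{Leb}\tag{9}$$
holds for $n=n_0$.

*The bound (9) persists.* For fixed $A$, the sampling step preserves $\pi$. For fixed $x$, the update (8) translates $A$. Thus (9) holds for all $n\ge n_0$ with the same $C$.

Fix $\epsilon<1/4$. For $n_0\le n\le R$, Assumption 2.1 gives
$$\mathbb P\big(\Omega_0,\ \|A_n\|\le R,\ U(X_n)>R^\epsilon\big)\le CR^{d_*}\pi(U>R^\epsilon)\le CR^{-2}.$$
Sum over $n\le R$ and over powers of two $R$. By Borel–Cantelli, a.s. $U(X_n)\le CR_n^\epsilon$ for all $n\ge1$, where $R_n=\max\{n,\|A_n\|\}$ is nondecreasing. Then (8) yields $\|A_n\|\le Cn^\alpha R_n^{2\epsilon}$, so $R_n=O(n^{\max\{1,2\alpha\}})$. Since $\epsilon$ is arbitrary, the proposition follows. ∎

We measure the amount of adaptation by the nondecreasing sequence $V_n=\log\det A_n$. Put $C_1=d'(\alpha+1)$. By Proposition 3.4, for each fixed $j$ and all large $N$,
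$$V_{2^jN}-V_N\le C_1\log N.\tag{10}$$
For $t\le n$ and $v=V_n-V_t$, we have $A_t\preceq A_n\preceq e^vA_t$. The corner entries give $1\le a_n/a_t\le e^v$, and so
$$H_n\approx_{V_n-V_t}H_t.\tag{11}$$
Finally, let $c_\alpha=2^{-\alpha-1}\min\{1,\alpha/3\}$. For large $N$ and $N\le t\le n\le2N$, Eq. (8) and the inequality $\det(I+Z)\ge1+\operatorname{tr}Z$ for $Z\succeq0$ imply
$$H_n\succeq c_\alpha\Big(H_t+\frac1N\sum_{k=t+1}^n\varphi(X_k)\Big),\qquad V_n-V_t\ge\log\Big(1+\frac{c_\alpha}N\sum_{k=t+1}^n\rho_t(X_k)\Big).\tag{12}$$

### 3.3 Local Equilibrium

From now on, $N$ denotes a power of two. Split the epoch $(N,2N]$ into blocks of length $m=2^{\lfloor(\log_2N)/2\rfloor}$, with starting times $\mathcal T_N=\{N,N+m,\dots,2N-m\}$. For $t\in\mathcal T_N$, let $\nu_t$ be the empirical measure of $X_{t+1},\dots,X_{t+m}$.

A block $t$ is *calm* if $V_{t+m}-V_t\le N^{-1/4}$. By (10), the fraction of blocks in an epoch that are not calm is $O(N^{-1/4}\log N)$. A set $D$ is *admissible* at $t$ if
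$$P_t(x,\cdot)\ge N^{-1/8}\pi(\cdot\mid D)\quad\text{for all }x\in D.$$

**Lemma 3.5.** *For each $N$ and $t\in\mathcal T_N$, let at most $N$ pairs $(D,f)$ be chosen $\mathcal F_t$-measurably, with $|f|\le N^{1/32}$ on $D$. Almost surely, for all large $N$, all calm $t\in\mathcal T_N$, and all chosen pairs with $D$ admissible,*
$$\big|\nu_t(f\mathbf 1_D)-\nu_t(D)\,\pi(f\mid D)\big|\le N^{-1/32}.$$

*Proof.* Admissibility is determined at time $t$. For admissible $D$, apply Lemma 3.3 to $P_t$ and $\mathbf 1_D(f-\pi(f\mid D))$. The solution satisfies $\|g\|_\infty\le2N^{5/32}$.

By Azuma's inequality, the martingale term in (7) exceeds $2N^{6/32}\sqrt m$ in absolute value with probability at most $2\exp(-N^{1/16}/8)$. These probabilities are summable over all pairs, blocks, and epochs. In a calm block, Lemmas 3.1 and 3.2 and Eq. (11) bound the adaptation term by $CmN^{-1/4}\|g\|_\infty\log N$. The boundary term is at most $2\|g\|_\infty$. After division by $m\asymp\sqrt N$, the total is $O(N^{-1/16})$. ∎

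### 3.4 Ruling Out Collapse

Set $J=\lceil256C_1/c_\alpha\rceil$, and fix $\epsilon>0$ with
$$d(K+2)\epsilon\le1/32,\qquad 560\,dd'\epsilon<c_\alpha^{J+1}/8.\tag{13}$$
Let $G_N$ be the set of points at distance less than one from $\{U\le N^\epsilon\}$. We use two squared radii, $L_N=(\log N)/8$ and $\ell_N=c_\alpha^JL_N$, and define
$$D_t=G_N\cap\{\rho_t<L_N\}\quad(t\in\mathcal T_N),\qquad E_N=G_N\cap\{\rho_N<\ell_N\}.$$
The following lemma is proved in Appendix A.1.

**Lemma 3.6.** *The following holds for $N$ beyond a deterministic threshold.*

1. *If $t\in\mathcal T_N$ and $\max_{k\le t}U(X_k)\le N^\epsilon$, then $D_t$ is admissible at $t$.*
2. *If $\max_{k\le N}U(X_k)\le N^\epsilon$, then there is an $\mathcal F_N$-measurable core $\mathcal C_N\subseteq E_N$ such that $\Gamma_N=\pi(\varphi\mathbf 1_{\mathcal C_N}\mid E_N)$ is positive definite and*
$$\operatorname{tr}\big(\Gamma_N^{-1}\varphi(x)\big)\le28\,dd'\epsilon\log N\quad\text{for all }x\in\mathcal C_N.$$

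By Proposition 3.4, these hypotheses hold for all large $N$. For $t\in\mathcal T_N$, we apply Lemma 3.5 with $D=D_t$ to the entries of $H_t^{-1/2}\varphi H_t^{-1/2}$. We also apply it to the entries of $\Gamma_{N_1}^{-1/2}\varphi\,\Gamma_{N_1}^{-1/2}\mathbf 1_{\mathcal C_{N_1}}$, for *every* $N_1\le N$ whose core is defined. These are $O(\log N)$ functions, each bounded by $\log N$ on $D_t$. Hence, for all large $N$ and all calm $t\in\mathcal T_N$,
$$\nu_t(\varphi)\succeq\nu_t(D_t)\,\pi(\varphi\mid D_t)-d'N^{-1/32}H_t,\tag{14}$$
$$\nu_t(\varphi)\succeq\nu_t(D_t)\,\pi(\varphi\mathbf 1_{\mathcal C_{N_1}}\mid D_t)-d'N^{-1/32}\Gamma_{N_1}.\tag{15}$$
The rest of this subsection argues along a fixed sample path.

Call $t\in\mathcal T_N$ *good* if it is calm, $\nu_t(D_t)\ge1/2$, and $\pi(D_t)\le2\pi(E_{2N})$.

**Lemma 3.7.** *For every large $N$, there is $N'\in\{N,2N,\dots,2^{J-1}N\}$ such that at least half of the blocks in $\mathcal T_{N'}$ are good.*

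*Proof.* By (10), one of these values satisfies $V_{2N'}-V_{N'}\le C_1(\log N')/J$. Let $m$ be the block length in this epoch. We discard three kinds of blocks, each making up a fraction of at most $1/8$.

First, discard the blocks that are not calm.

Second, discard those with $\nu_t(D_t)<1/2$. All states of the epoch lie in $G_{N'}$, so such a block has $\nu_t(\rho_t)\ge L_{N'}/2$. By (12), it has $V_{t+m}-V_t\ge c_\alpha mL_{N'}/(4N')$. The fraction of such blocks is therefore at most $32C_1/(c_\alpha J)\le1/8$.

Third, discard those with $\nu_t(\rho_{2N'})>8d'/c_\alpha$. By (12), the average of $\nu_t(\rho_{2N'})$ over the epoch is at most $d'/c_\alpha$, so Markov's inequality bounds their fraction by $1/8$.

For a remaining block, take the trace of (14) against $H_{2N'}^{-1}$. Since $H_t\preceq H_{2N'}/c_\alpha$, we obtain $\pi(\rho_{2N'}\mid D_t)\le18d'/c_\alpha$. As $\ell_{2N'}\to\infty$ and $D_t\subseteq G_{2N'}$, Markov's inequality gives $\pi(E_{2N'}\mid D_t)\ge1/2$. The block is therefore good. ∎

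**Proposition 3.8.** *Almost surely, $\inf_n\lambda_{\min}(H_n)>0$.*

*Proof.* Take $N_0$ so large that all preceding statements hold for $N\ge N_0$ and $d'N_0^{-1/32}\le1/40$. Choose $N_1\ge N_0$ with
$$\pi(E_{N_1})\ge\tfrac12\sup_{N\ge N_0}\pi(E_N).$$
This choice depends on the future, which is allowed because (15) holds for all $N_1$ simultaneously. Write $\mathcal C=\mathcal C_{N_1}$ and $\Gamma=\Gamma_{N_1}$.

Say that $N\ge N_1$ *captures the core* if $\rho_N<\ell_N$ on $\mathcal C$. By construction, $N_1$ does. Suppose that $N$ captures the core, and take $N'$ from Lemma 3.7. For $t\in\mathcal T_{N'}$, repeated use of (12) gives $H_t\succeq c_\alpha^JH_N$. Thus $\rho_t<L_N\le L_{N'}$ on $\mathcal C$, so $\mathcal C\subseteq D_t$. If $t$ is good, then
$$\pi(\varphi\mathbf 1_{\mathcal C}\mid D_t)=\frac{\pi(E_{N_1})}{\pi(D_t)}\,\Gamma\succeq\frac\Gamma4,$$
and (15) gives $\nu_t(\varphi)\succeq\Gamma/8-\Gamma/40=\Gamma/10$. At least half of the blocks are good, so (12) yields
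$$H_{2N'}\succeq c_\alpha\Gamma/20.\tag{16}$$
By Lemma 3.6 and (13), we then have on $\mathcal C$
$$\rho_{2N'}\le\frac{560\,dd'\epsilon\log N_1}{c_\alpha}<\ell_{2N'}.$$
Hence $2N'$ captures the core as well.

By induction, (16) holds along an increasing sequence of times whose consecutive ratios are at most $2^J$. Using (12) between these times, we get $H_n\succeq c_\alpha^{J+1}\Gamma/20\succ0$ for all large $n$. ∎

### 3.5 Completing the Bootstrapping Argument

Let $F=U^s$, and assume without loss of generality that $|f|\le F$. On the ball of radius $1/U(x)$ around $x$ we have $\pi\ge\pi(x)/e$, so $\pi(x)\le CU(x)^d$. Propositions 3.4 and 3.8 and Eq. (2) then give
$$w_n(x)\le n^{o(1)}e^{CU(x)^2}\quad\text{uniformly in }x.$$
Set $W_n=2+n^{1/32}$. For large $n$, it follows that
$$\{U\le(\log n)^{1/4}\}\subseteq\{w_n\le W_n\},\qquad\pi\big(F\mathbf 1_{\{w_n>W_n\}}\big)=O\big((\log n)^{-2}\big).\tag{17}$$

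Define $T_n=F(X_n)\mathbf 1_{\{w_n(X_n)>W_n\}}$ and $u_n=w_n(X_n)T_n$. By Lemma 3.1, $u_{n+1}$ is at most the value of $Fw_n\mathbf 1_{\{w_n>W_n\}}$ at $X_{n+1}$. When $T_n>0$, Eq. (5) shows that the probability of moving is at least $2^{-K}\pi(w_n\le W_n)/w_n(X_n)$. Therefore
$$\mathbb E\Big[\frac{u_{n+1}}{n+1}\,\Big|\,\mathcal F_n\Big]\le\frac{u_n}n-\frac{2^{-K}\pi(w_n\le W_n)\,T_n}{n+1}+\frac{K\pi(F\mathbf 1_{\{w_n>W_n\}})}{n+1}.$$
For a nonnegative process satisfying such an inequality, the Robbins–Siegmund theorem [20] states that the subtracted terms are a.s. summable on the event that the added terms are. By (17), we get $\sum_nT_n/n<\infty$, and Kronecker's lemma gives
$$\sum_{k\le n}T_k=o(n).\tag{18}$$

For $t\in\mathcal T_N$, let $D_t'=\{w_t\le N^{1/16},\ F\le N^{1/32}\}$. By (17), $\pi(D_t')\to1$ and $\pi(f\mid D'_t)\to\pi(f)$. By (5), $D_t'$ is admissible for large $N$.

In a calm block, Lemmas 3.1 and 3.2 give $w_k(X_k)\ge w_t(X_k)/2$, and Proposition 3.4 gives $F(X_k)\le N^{1/32}$. Thus $X_k\notin D_t'$ implies $T_k=F(X_k)\ge1$. Applying Lemma 3.5 to $(D_t',f)$, we find that in calm blocks
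$$|\nu_t(f)-\pi(f)|\le o(1)+\frac{1+\pi(F)}m\sum_{k=t+1}^{t+m}T_k.$$
The other blocks of an epoch, together with one incomplete block, contribute $O(N^{3/4+1/32}\log N)=o(N)$ to the sum. With (18), this proves the strong law.

Finally, let $Z_n=\sum_{k=1}^n(\varphi(X_k)-H_*)$. We have $b_k=O(k^{\alpha-1})$ and $b_{k+1}-b_k=O(k^{\alpha-2})$. Summation by parts in (8) gives
$$\|H_n-H_*\|\le C\Big(n^{-\alpha}+\frac{\|Z_n\|}n+n^{-\alpha}\sum_{k=1}^{n-1}k^{\alpha-2}\|Z_k\|\Big).\tag{19}$$
The strong law gives $Z_n=o(n)$, so $H_n\to H_*$. ∎

## 4 Proof of Theorem 2.2

Theorem 2.1 covers $\theta\ge1$. Otherwise, choose $p$ with $\max\{1/2,\xi\}<1/p<\theta$, so that $1<p<2$.

### 4.1 Estimates Near the Optimum

Let $\mathcal U=\{H:H\approx_vH_*\}$. For $H,H'\in\mathcal U$, Lemma 3.2 gives $q_{H'}w_H^p\le q_*w_*^pe^{Cv\rho_*}$. Under $q_*$, the weight $w_*$ has a finite moment of some order greater than $p$. By Hölder's inequality, we can fix $v>0$ so small that
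$$\sup_{H,H'\in\mathcal U}\int q_{H'}(y)(1+|y|^2)(1+w_H(y))^p\,dy<\infty.\tag{20}$$
The following consequence is proved in Appendix A.2.

**Lemma 4.1.** *Uniformly over $H\in\mathcal U$, we have $r_H\ge c/(1+w_H)$. Moreover, for bounded $f$ with $\pi(f)=0$, the equation $g-P_Hg=f$ has a solution with $|g|\le C\|f\|_\infty(1+w_H)$.*

Fix an epoch $(N,2N]$ and write $\omega_k=w_k(X_k)$. In this section, $\lesssim$ hides deterministic constants and powers of $\log N$. Define
$$\tau=\inf\{k\ge N:\ H_k\notin\mathcal U,\ \text{ or }|X_k|>\log N,\ \text{ or }\omega_k>N^{1/p}\log N\}.$$

Almost surely, $\tau>2N$ for all large $N$. Indeed, Theorem 2.1 and Lemma 3.1 exclude the first two possibilities. By Lemma 3.1, $\omega_k$ is at most the largest of $\omega_0$ and the weights of earlier proposals at the times they were drawn. On $\{H_j\in\mathcal U\}$, Eq. (20) shows that a proposal at time $j$ has weight above $j^{1/p}(\log j)/4$ with conditional probability $O(j^{-1}(\log j)^{-p})$. This is summable, which excludes the third possibility.

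On $\{k<\tau\}$, Lemma 3.1, Eq. (5), and Eq. (20) imply
$$\mathbb E[\omega_{k+1}^p\mid\mathcal F_k]\le\omega_k^p-r_k(X_k)\,\omega_k^p+C.$$
Sum this inequality over the epoch, using $\omega_N^p\lesssim N$ on $\{N<\tau\}$ and the lower bound on $r_k$. This gives the first bound below. The second follows from it because $\omega_k\lesssim N^{1/p}$ before $\tau$:
$$\mathbb E\sum_{k=N}^{2N}\mathbf 1_{\{k<\tau\}}(1+\omega_k)^{p-1}\lesssim N,\qquad\mathbb E\sum_{k=N}^{2N}\mathbf 1_{\{k<\tau\}}(1+\omega_k)\lesssim N^{2/p}.\tag{21}$$

### 4.2 The Maximal Inequality

We now use blocks of length $m=\lceil N^{1/p}\rceil$. By averaging (21) over residue classes modulo $m$, we find a deterministic class $\mathcal T\subseteq[N,2N]$ with
$$\mathbb E\sum_{t\in\mathcal T}\mathbf 1_{\{t<\tau\}}(1+\omega_t)\lesssim N^{1/p}.\tag{22}$$
Let $f_N=f\mathbf 1_{\{|x|\le\log N\}}-\pi(f\mathbf 1_{\{|x|\le\log N\}})$, so that $\|f_N\|_\infty\lesssim1$. For $t\in\mathcal T$ with $t<\tau$, Lemma 4.1 provides $g_t$ with $g_t-P_tg_t=f_N$ and $|g_t|\lesssim1+w_t$.

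If $t\le k\le t+m$ and $k<\tau$, then (1) gives $H_k\approx_{v'}H_t$ with $v'\lesssim m/N$. Since $\rho_k(X_k)\lesssim1$, Lemma 3.2 gives $w_t(X_k)\le2\omega_k$ for large $N$. We now bound the three terms of (7), summed over blocks.

*Boundary terms.* Since $P_tg_t=g_t-f_N$, Eq. (22) shows that the sum of their absolute values on $\{\tau>2N\}$ has expectation $\lesssim N^{1/p}$.

*Adaptation terms.* For $H''\in\{H_t,H_k\}$, we have $\psi_i^{H''}|g_t(X_k)|\lesssim1+w_{H''}(Y_i)$. Hence (6) and (20) give $|(P_k-P_t)g_t(X_k)|\lesssim m/N$. The sum over the epoch is $\lesssim N^{1/p}$.

*Martingale terms.* Let $\Delta_k=\mathbf 1_{\{k<\tau\}}(g_t(X_{k+1})-P_kg_t(X_k))$ for $t\le k<t+m$. On $\{k<\tau\}$, Eqs. (5) and (20) give
$$\begin{aligned}\mathbb E[|\Delta_k|^p\mid\mathcal F_k]&\le2^p\int\kappa_k(X_k,y)\pi(y)\,|g_t(y)-g_t(X_k)|^p\,dy\\&\lesssim1+r_k(X_k)(1+\omega_k)^p\lesssim(1+\omega_k)^{p-1}.\end{aligned}$$
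For $1<p\le2$, Burkholder's inequality gives $\mathbb E\max_n|\sum_{k\le n}\Delta_k|^p\le C\sum_k\mathbb E|\Delta_k|^p$. By (21), the right side is $\lesssim N$.

The incomplete blocks at the two ends contribute $\lesssim m$. Altogether,
$$\mathbb E\Big[\mathbf 1_{\{\tau>2N\}}\max_{N<n\le2N}\Big|\sum_{k=N+1}^nf_N(X_k)\Big|\Big]\lesssim N^{1/p}.$$
By Markov's inequality and Borel–Cantelli, the maximum is $O(N^\theta)$ a.s. Hölder's inequality under $q_*$ gives $\pi(|f|\mathbf 1_{\{|x|>\log N\}})=O(1/N)$, so the truncation changes each sum by $O(1)$. Adding up the epochs proves the first claim. The second follows from (19), because $\alpha+\theta>1$. ∎

## 5 Proof of Theorem 2.3

The proof rests on the fact that convergence forces long holding times.

**Lemma 5.1.** *Let $0<\theta<\xi$. Almost surely on $\{H_n\to H_*\}$, there are infinitely many $n$ with*
$$X_{n+1}=X_{n+2}=\dots=X_{n+1+\lceil n^\theta\rceil}.\tag{23}$$

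*Proof.* Choose $\eta\in(0,1)$ with $(\theta+3\eta)/(1-\eta)<\xi$. Let $\mathcal U=\{H:H\approx_vH_*\}$. By Lemma 3.2, we can fix $v>0$ with $e^v\le6/5$ such that
$$q_H/q_{H'}\le n^\eta\quad\text{on }\{\rho_*\le6\log n\},\qquad\text{for all }H,H'\in\mathcal U\text{ and }n\ge2.\tag{24}$$

Let $O_n=\{w_*>n^{\theta+3\eta},\ \rho_*\le6\log n\}$. By (3), we have $q_*(w_*^{(1-\eta)/(\theta+3\eta)})=\infty$, which is equivalent to $\sum_nn^{-\eta}q_*(w_*>n^{\theta+3\eta})=\infty$. Since $\sum_nq_*(\rho_*>6\log n)<\infty$, it follows that $\sum_nn^{-\eta}q_*(O_n)=\infty$.

If $H_n\in\mathcal U$, the first proposal falls in $O_n$ with probability at least $n^{-\eta}q_*(O_n)$, and its weight is then at least $n^{\theta+2\eta}$. Given the proposals, both kernels select a state whose weight is at least that of the first proposal with probability at least $1/(K+1)$. We apply the conditional Borel–Cantelli lemma and Lemma 3.1. Almost surely, if $H_n$ eventually stays in $\mathcal U$, then infinitely many $n$ satisfy
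$$w_n(X_{n+1})\ge n^{\theta+2\eta},\qquad\rho_*(X_{n+1})\le6\log n.\tag{25}$$

Let $\mathcal E_{n_0}$ be the event that, for every $n\ge n_0$, we have $H_n\in\mathcal U$ and (23) fails. Consider the first $n\ge n_0$ satisfying (25). By (24), the state $X_{n+1}$ has weight at least $n^{\theta+\eta}$ under every $H\in\mathcal U$. By (5), the conditional probability of leaving it within $\lceil n^\theta\rceil$ steps, while the iterates remain in $\mathcal U$, is at most $2Kn^{-\eta}$. Hence $\mathbb P(\mathcal E_{n_0})\le2Kn_0^{-\eta}$. The events $\mathcal E_{n_0}$ increase with $n_0$, so all of them have probability zero. ∎

Now take $0<\theta<\xi$ with $\theta\le z$. At a time satisfying (23), with $m=\lceil n^\theta\rceil$,
$$H_{n+1+m}-H_{n+1}=\Big(1-\prod_{j=n+1}^{n+m}(1-\gamma_j)\Big)\big(\varphi(X_{n+1})-H_{n+1}\big).$$
The scalar factor is at least $cn^{\theta-z}$. The matrix $\varphi(x)$ is singular, so $\|\varphi(x)-H_{n+1}\|\ge\lambda_{\min}(H_{n+1})$. Therefore, a.s. on $\{H_n\to H_*\}$,
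$$\|H_{n+1+m}-H_{n+1}\|\ge cn^{\theta-z}\quad\text{infinitely often}.\tag{26}$$

For part 1, take $\theta=z$. Then (26) contradicts convergence. For part 2, apply (26) with a positive exponent strictly between the given $\theta$ and $\xi$. This proves the claim on $\{H_n\to H_*\}$. On the complement it is immediate, because $z>\theta$. ∎

## 6 Applications

### 6.1 Bayesian Regression

Let $\pi(x)\propto\mathcal L(x)\exp(-|x|^2/(2\sigma^2))$, where $\log\mathcal L$ is Lipschitz. This covers logistic, softmax, Huber, and quantile regression. Let $S_*$ be the covariance of $q_*$.

**Proposition 6.1.** *Assumption 2.1 holds, and $\xi=\max\{0,\,1-\lambda_{\min}(S_*)/\sigma^2\}$.*

*Proof.* Take $U(x)=C(1+|x|)$. For $p\ge1$,
$$\log\big(q_*w_*^p\big)(x)=-\tfrac12x^\top\big(p\sigma^{-2}I-(p-1)S_*^{-1}\big)x+O(1+|x|).$$
Thus $q_*(w_*^p)$ is finite if $1-1/p<\lambda_{\min}(S_*)/\sigma^2$, and infinite if the strict reverse inequality holds. ∎

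Consider one-dimensional logistic regression with two oppositely labeled observations, so that $\mathcal L(x)=(1+e^x)^{-1}(1+e^{-x})^{-1}$. This is the logistic density, whose variance is less than $4$. Multiplying it by a decreasing function of $|x|$ and normalizing can only reduce the variance, so $\xi\ge1-4/\sigma^2$.

Given any $z<1$, choose $\sigma^2>4/(1-z)$. The posterior is smooth and strongly log-concave, yet MSC with exponent $z$ converges to $H_*$ with probability zero. With $z=1$ it converges with probability one.

### 6.2 Multimodal and Hierarchical Models

Finite Gaussian mixtures satisfy Assumption 2.1 with a polynomial $U$. So do posteriors of ReLU networks with Gaussian priors and Gaussian or logistic likelihoods.

Neal's funnel [17], where $x_1\sim\mathcal N(0,9)$ and $x_2\mid x_1\sim\mathcal N(0,e^{x_1})$, satisfies it with
$$U(x)=C(1+x_1^2+x_2^4+e^{-2x_1}).$$
If $\xi<1$, Hölder's inequality gives $\pi(e^{\delta|x|^2})<\infty$ for some $\delta>0$. The funnel has no such moment, so $\xi=1$. For this target, MSC converges to $H_*$ if and only if $z=1$.

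## 7 Conclusion

Under Assumption 2.1 and with stepsizes of order $1/n$, moment-matching Markovian score climbing converges without bounded weights or constraints on its iterates. The tail index of the weights at the optimum governs the rate, and it rules out stepsizes that decay too slowly.

*Future Work.* Our results concern natural-gradient updates of Gaussian families, and they do not bound the length of the initial transient. Ordinary gradient updates, richer variational families, and targets with only a few moments are not covered. It also remains open whether global convergence holds for $\max\{1/2,\xi\}<z<1$.

## Appendix A: Proofs of Technical Results

### A.1 Proof of Lemma 3.6

Write $B=N^\epsilon$, and let $M$ and $S$ be the mean and covariance of $q_t$. The first and second moments of $q_t$ are convex combinations of those of $q_0$ and of the points $X_1,\dots,X_t$. Hence, for large $N$, we have $U(M)\le B$ and $\operatorname{tr}S\le B^2$. The set $G_N$ is convex with diameter at most $4B$, and $\log\pi$ is $B$-Lipschitz on it.

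Let $E=G_N\cap\{\rho_t<R\}$ with $R\ge d'$. This convex set contains
$$O=\{M+S^{1/2}y:\ |y|<1/B\}.$$
For each $x\in E$, it therefore contains $x+B^{-2}(O-x)$. The latter set has volume $cB^{-3d}\sqrt{\det S}$ and lies within distance $4/B$ of $x$, so $\pi\ge e^{-4}\pi(x)$ on it. Consequently,
$$\sup_E\pi\le\frac{CB^{3d}\,\pi(E)}{\sqrt{\det S}}.\tag{27}$$

*Part 1.* By (2) and (27),
$$W:=\sup_{D_t}w_t\le CB^{3d}N^{1/16}\pi(D_t).$$
Also, $q_t(w_t\le W)\ge q_t(O)\ge cB^{-d}$. For $x,y\in D_t$, Eq. (4) now gives
$$\kappa_t(x,y)\ge\frac{cB^{-d(K+2)}N^{-1/16}}{\pi(D_t)}\ge\frac{N^{-1/8}}{\pi(D_t)},$$
where the last step uses (13). Thus $D_t$ is admissible.

*Part 2.* Take $t=N$ and use the coordinates $y=S^{-1/2}(x-M)$. Since $S$ is block diagonal, this transforms $\varphi$ by a congruence and leaves the claim unchanged. By (27), the measure $\mu=\pi(\cdot\mid E_N)$ has density at most $CB^{3d}$ in these coordinates. It is supported in the ball of radius $\sqrt{\ell_N}$. For $A\subseteq E_N$, write $\Gamma(A)=\mu(\varphi\mathbf 1_A)$, so that $\Gamma(E_N)\preceq\ell_NI$.

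Let $(u_0,u)\in\mathbb R\times\mathbb R^d$ be a unit vector and let $\delta\le1/2$. If $|u|<1/(4\sqrt{\ell_N})$, the slab $\{|u_0+u^\top y|\le\delta\}$ misses the ball. Otherwise it meets the ball in volume at most $C\delta\ell_N^{d/2}$. With $\delta=cB^{-3d}\ell_N^{-d/2}$ and $c$ small, every such slab has $\mu$-measure at most $1/8$.

It follows that $\mu(A)\ge1/4$ implies $\Gamma(A)\succeq(\delta^2/8)I$. For such $A$ and large $N$,
$$\log\det\Gamma(E_N)-\log\det\Gamma(A)\le d'\log(8\ell_N/\delta^2)\le R_0/4,\qquad R_0:=28\,dd'\epsilon\log N.\tag{28}$$

Starting from $A^0=E_N$, remove outliers repeatedly:
$$A^{j+1}=\{y\in A^j:\ \operatorname{tr}(\Gamma(A^j)^{-1}\varphi(y))\le R_0\}.$$
The trace in this definition has $\mu$-integral $d'$ over $A^j$, so one round removes mass at most $d'/R_0\le1/2$. Concavity of $\log\det$ gives
$$\log\det\Gamma(A^{j+1})\le\log\det\Gamma(A^j)-R_0\,\mu(A^j\setminus A^{j+1}).$$
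Suppose that $\mu(A^j)\ge3/4$. Then $\mu(A^{j+1})\ge1/4$, so (28) applies to $A^{j+1}$. Summing the last display over all rounds so far then shows that $\mu(A^{j+1})\ge3/4$.

By induction, $\mathcal C_N=\bigcap_jA^j$ has measure at least $3/4$, and $\Gamma(A^j)\to\Gamma(\mathcal C_N)\succ0$. Passing to the limit in the definition of $A^{j+1}$ gives the required trace bound. Each step of the construction is measurable in $H_N$. ∎

### A.2 Proof of Lemma 4.1

Fix $H\in\mathcal U$ and omit it from the notation. By (20), $\pi(w^{p-1})=q(w^p)$ is bounded uniformly over $\mathcal U$. We can therefore choose $W\ge4$, independent of $H$, with
$$\pi(w>W/2)\le2^{-K-3}/K.$$
Let $D=\{w\le W\}$, so that $\pi(D)\ge1/2$. By (5),
$$P(x,\cdot)\ge\frac{2^{-K-1}}{\max\{w(x),W\}}\,\pi(\cdot\mid D)\quad\text{for all }x.$$
This gives the lower bound on $r$, and it shows that Lemma 3.3 applies with $\beta=2^{-K-1}/W$.

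Next, consider
$$Pw(x)-w(x)=\int\kappa(x,y)\,(w(y)-w(x))\,\pi(y)\,dy.$$
By (4), the positive part of the integrand contributes at most $K\pi(w>w(x))$. If $x\notin D$, Eq. (5) shows that the set $\{w\le W/2\}$ contributes at most $-2^{-K-2}$. With $c'=2^{-K-3}$, we obtain
$$Qw\le Pw\le w-c'+(K+c')\mathbf 1_D.$$
Applying $Q^j$ and summing over $j$ gives
$$c'\,\mathcal G1\le w+(K+c')\,\mathcal G\mathbf 1_D\le w+(K+c')/\beta.$$
By Lemma 3.3, $g=\mathcal Gf$ is the required solution. ∎
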